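\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\M}{\mathcal M}
\newcommand{\Dc}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Classification by Lempel--Ziv compression is consistent but needs exponentially long samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A text is often attributed to the training text after which it is compressed best. We determine when this rule works for the LZ77 code. It is consistent for all ergodic finite-memory sources of positive entropy. However, almost every such source has competitors at a small distance $\delta$ which the rule prefers to the true source, with probability tending to one, until the training length reaches $n^*=\exp(\Theta(1/\delta))$. We find this threshold up to a factor $1+o(1)$, and show that it also governs the Ziv--Merhav classifier. Centering the compression score removes the effect, and gives a classifier and a homogeneity test that need only polynomially many letters.
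\end{abstract}

\textbf{keywords:} data compression, classification, homogeneity test, Lempel--Ziv code, sample complexity.

\section{Introduction}

A data compressor learns the statistics of the text it reads, and for more than twenty years this has been used to compare texts. The basic situation is the three-sample problem. Training sequences $x$ and $y$ of length $n$ come from different sources $\mu$ and $\nu$, and a sequence $z$ of length $m$ comes from one of the two. For a compressor $\varphi$, put
\begin{equation}\label{score}
|\varphi(z/x)|=|\varphi(xz)|-|\varphi(x)|,\qquad
\Delta(z)=|\varphi(z/y)|-|\varphi(z/x)|,
\end{equation}
where $|\cdot|$ denotes length. The rule attributes $z$ to $\mu$ if $\Delta(z)>0$ and to $\nu$ otherwise.

This rule has been applied to the recognition of authors and languages \cite{KPK,BCL}, often with a compressor of the LZ77 family \cite{ZL}; see \cite{CV} for related distances and \cite{HRN} for a recent survey. Its merit has been disputed. In an experiment of Goodman \cite{Good} it made $47\%$ errors, against $14\%$ for a classifier based on word frequencies.

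Ryabko, Guskov and Selivanova \cite{RGS} proposed to treat the rule as a statistical procedure. They built a homogeneity test on it, and stated that it is consistent for finite-memory sources and every universal code when $m/n\to0$. Universality alone cannot be enough. A Lempel--Ziv code restarted at the positions $2,4,8,\dots$ is still universal, but it has $\Delta\equiv0$ whenever $n$ is a power of two. So the question has to be asked about particular codes.

For Lempel--Ziv parsing, Ziv and Merhav \cite{ZM} proved that cutting $z$ into subwords of $y$ estimates the cross entropy of two Markov sources. Barnfield, Grondin, Pozzoli and Raqu\'epas \cite{BGPR1,BGPR2} extended this to much wider classes. In these works the dictionary is frozen, whereas a compressor also learns from $z$; that effect was studied heuristically in \cite{PBCLV}. These first-order results suggest that for a short $z$ the rule behaves like a likelihood ratio test. They do not say how long the samples must be.

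In this paper we find the required length. Frequency counts separate two sources at distance $\delta$ with about $\delta^{-2}$ letters. We show that the LZ77 rule is consistent, but needs $\exp(\Theta(1/\delta))$ letters, and that below an explicit threshold it is almost always wrong. For example, let $x$ and $z$ be tosses of a coin with probability of heads $0.30$, and let $y$ come from a coin with probability $0.29$. Counting heads solves this problem reliably with $10^5$ letters. Our formula for the length up to which LZ77 prefers the wrong coin gives $3\cdot10^{15}$. In the same range the homogeneity test of \cite{RGS} has no power. We also show how to repair both procedures without changing the compressor.

The proofs use ideas from the study of a single source. These are the Poisson approximation of phrase lengths \cite{Wyn}, the treatment of self-overlapping words \cite{JS}, the renewal description of tries \cite{Jan}, and Diophantine estimates of the error term \cite{FRV}. For a single memoryless source and the code $\varphi_0$ below, our constant $\kappa$ is the classical second-order constant of the trie depth. What is needed here is its dependence on a mismatched training source, with an error much smaller than the mismatch.

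\section{Definitions and problem formulations}

Let $A$ be a finite alphabet with at least two letters, and write $w_i^j=w_i\dots w_j$. A stationary source $\mu$ has memory at most $M\ge1$ if the law of the next letter depends only on the last $M$ letters, which we call the \emph{state}. We write $\mu(w)$ for the probability of a word and $\mu(w|s)$ for its probability after the state $s$. Let $\M$ be the set of such sources whose transition probabilities are all positive. It is an open convex set in a Euclidean space, which gives a meaning to $\|\nu-\mu\|$ and to ``almost every source''. Different samples are always independent. Entropies are in nats and code lengths are in bits.

{\it The codes.} We treat both usual forms of LZ77 parsing, and index them by $r\in\{0,1\}$. Suppose that the first $t$ letters of a word $w$ have been cut into phrases. The dictionary $\Dc_t$ consists of the words $v$ of length at most $\ell(t)=\lceil\ln^2(t+2)\rceil$ that occur in $w_1^tv$ starting at a position $\le t$. The next phrase is $w_{t+1}^{t+\tau}$, where
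\begin{equation}\label{parse}
\tau=\min\{k\ge1:\ w_{t+1}^{t+k+r}\notin\Dc_t\}.
\end{equation}
If $w$ ends first, the rest of it is the last phrase. For $r=0$ a phrase is the longest match followed by one new letter, as in \cite{ZL}. For $r=1$ it is the longest match, or one letter if there is no match, as in \cite{SS}.

The code $\varphi_r$ describes the phrase by a position, a length and a letter, written in fields of fixed width. This takes $b(t)$ bits. We use only that $b$ is nondecreasing and that $b(t)=\log_2((t+1)\ell(t))+O(1)$. From now on $\varphi=\varphi_r$ for either value of $r$.

If the dictionary is frozen to be the set of all subwords of $y$, then (\ref{parse}) cuts $z$ into some number $N(z|y)$ of phrases. This is the parsing of \cite{ZM} for $r=1$ and of \cite{BGPR2} for $r=0$. We call $(N(z|y)-N(z|x))\log_2n$ the \emph{Ziv--Merhav score}.

{\it The critical length.} Let $\sigma,\omega\in\M$ be the sources of a test text and of a training text. For a two-sided sequence $(z_j)$ generated by $\sigma$, define
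\[
g_j=-\ln\omega(z_j|z_{j-M}^{j-1}),\qquad
\iota=\ln\frac{\omega(z_1^M|z_{1-M}^0)}{\omega(z_{1-r}^M)},
\]
\begin{equation}\label{kappa}
H(\sigma,\omega)=Eg_0,\qquad
\kappa(\sigma,\omega)=\gamma+\frac{E[g_0(g_0/2-\iota)]}{H(\sigma,\omega)},
\end{equation}
where $\gamma$ is Euler's constant. Thus $h(\mu)=H(\mu,\mu)$ is the entropy rate and $D=D(\mu\|\nu)=H(\mu,\nu)-h(\mu)$ is the relative entropy rate. For $\nu\ne\mu$ put
\begin{equation}\label{nstar}
\delta=\|\nu-\mu\|,\qquad
B=h(\mu)\kappa(\mu,\nu)-H(\mu,\nu)\kappa(\mu,\mu),\qquad
n^*=\exp(B/D).
\end{equation}

We call $\mu\in\M$ \emph{regular} if, for two letters $a\ne a'$, the number $\vartheta=\ln\mu(a|a\dots a)/\ln\mu(a'|a'\dots a')$ satisfies
\begin{equation}\label{dioph}
|q\vartheta-p|\ge c_0q^{-d_0}\quad\text{for all integers }p\text{ and }q\ge1,
\end{equation}
with some $c_0,d_0>0$. Almost every source is regular, and so is the coin with probability $0.3$; see Appendix 1.

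{\it The asymptotic setting.} To measure sample sizes we let the two sources approach each other. A regular $\mu\in\M$ and a number $0<\beta<1$ are fixed, while $n$, $m$ and $\nu\in\M\setminus\{\mu\}$ vary so that
\begin{equation}\label{regime}
n\to\infty,\qquad\delta\to0,\qquad(\delta^{-1}\ln n)^d\le m\le n^{1-\beta}.
\end{equation}
Here $d=d(\mu,\beta)$ is a constant chosen in the proof. Note that (\ref{regime}) allows both $m$ and $n$ to be polynomial in $1/\delta$, and that it puts no upper bound on $n$.

We consider three problems: i) to find the sign and size of $\Delta(z)$; ii) to test the hypothesis $H_0=\{\mu=\nu\}$; iii) to classify $z$.

\section{The main theorems}

We begin with the behaviour of the score, on which the other results rest.

\begin{theorem}\label{main}
Assume (\ref{regime}), and let $|B|/\delta$ and $|\ln(n/n^*)|$ stay bounded away from zero. If $x$ and $z$ are generated by $\mu$ and $y$ is generated by $\nu$, then, in probability,
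\begin{equation}\label{law}
\Delta(z)=(1+o(1))\,\frac{mD}{\ln2}\left(1-\frac{\ln n^*}{\ln n}\right).
\end{equation}
In particular, for every fixed $\eta>0$, the probability that the rule misclassifies $z$ tends to $1$ if $n\le(1-\eta)n^*$ and to $0$ if $n\ge(1+\eta)n^*$. The same is true of the Ziv--Merhav score, for which the upper bound on $m$ can be relaxed to $m\le n$.
\end{theorem}

All proofs are in Appendix 2. The mechanism is as follows. A phrase ends when its information, measured by the training source, passes a level close to $\ln n$. Its mean length is about $(\ln n+\kappa)/H$, where $\kappa$ accounts for what happens at the two ends of the phrase. As a function of the training source, $H$ has its minimum at the true source, so a wrong source increases it only by an amount of order $\delta^2$. But $\kappa$ is not stationary there, and it changes by an amount of order $\delta$. The wrong source therefore wins until $\delta^2\ln n$ is of order $\delta$.

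This situation is typical. For almost every $\mu$ the gradient of $B$ at $\nu=\mu$ is nonzero (Appendix 1). Then $B/\delta$ has a positive limit along every direction in an open half-space, and along these directions $n^*=\exp(\Theta(1/\delta))$. For memoryless sources,
\begin{equation}\label{iid}
\kappa(\mu,\nu)=\gamma+(-1)^r\,\frac{\sum_a\mu(a)\ln^2\nu(a)}{2H(\mu,\nu)},\qquad
B=(-1)^r\bigl(h(\mu)-h(\nu)\bigr)+O(\delta^2).
\end{equation}
So the two forms of LZ77 err in opposite directions: $\varphi_0$ favours the training text of lower entropy and $\varphi_1$ the one of higher entropy. When the true coin has probability $0.30$, formula (\ref{nstar}) gives $n^*\approx3\cdot10^{15}$ for $\varphi_0$ against the coin $0.29$, and $n^*\approx8\cdot10^{14}$ for $\varphi_1$ against the coin $0.31$. These figures only evaluate the formula, since the theorem is asymptotic. The theorem concerns the codes defined above; programs such as gzip also restrict the window and compress the fields, and we make no claim about their thresholds.

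{\it The homogeneity test.} Besides $x$ and $y$, let there be sequences $x^1,\dots,x^J$ generated by $\mu$ and $y^1,\dots,y^J$ generated by $\nu$, all of length $m$. The test of \cite{RGS} counts how many sequences of each group are attributed to each source, and tests the resulting $2\times2$ table for independence. (In \cite{RGS} each training text is a concatenation of several samples. For memoryless sources this is the same as one long sample.) We compare the scores with each other instead of with zero, and reject $H_0$ if
\begin{equation}\label{test}
\min_i\Delta(x^i)>\max_i\Delta(y^i).
\end{equation}

\begin{theorem}\label{hom}
(i) For any code and any source, the Type I error of the test (\ref{test}) is at most $1/\binom{2J}{J}$.

(ii) Assume (\ref{regime}) and $1\le J\le n$. Then for $\varphi=\varphi_r$ its Type II error tends to $0$.

(iii) If in addition $B/\delta$ is bounded below by a positive constant and $n\le(1-\eta)n^*$, then with probability tending to $1$ all $2J$ scores are negative. The two rows of the table of \cite{RGS} are then identical.
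\end{theorem}

Thus $J=3$ gives the level $0.05$, and polynomially many letters suffice. Part (ii) needs no condition on $B$. The reason is that the bias of order $\delta/\ln n$ is the same, to first order, for texts from both sources, and cancels in (\ref{test}).

{\it Classification.} Let $w^1,\dots,w^k$ be training sequences of lengths $n_1,\dots,n_k$ from sources $\nu_1,\dots,\nu_k$. The \emph{plain rule} attributes $z$ to the source $\nu_i$ for which $|\varphi(z/w^i)|$ is smallest. For two sources, the \emph{centered rule} attributes $z$ to $\mu$ if and only if
\[
\Delta(z)>\tfrac12\bigl(\Delta(x^1)+\Delta(y^1)\bigr).
\]

\begin{theorem}\label{clas}
(i) Let $\nu_1,\dots,\nu_k$ be fixed, distinct, stationary ergodic sources of finite memory and positive entropy, and let one of them generate $z$. Suppose that $m\to\infty$, $m/\min_in_i\to0$ and $m\ge(\ln\max_in_i)^{12}$. Then the error probability of the plain rule tends to $0$.

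(ii) Assume (\ref{regime}). Then the error probability of the centered rule tends to $0$, whichever of $\mu$ and $\nu$ generates $z$.
\end{theorem}

Part (i) gives the consistency sought in \cite{RGS}, in probability, for LZ77. It needs no regularity, and it allows zero transition probabilities and very unequal training lengths. It includes the range $\ln m\sim\ln n_i$, where the compressor learns the source from $z$ itself and the decision is made by lower-order terms. Part (ii) shows that two additional short samples reduce the required length from exponential to polynomial. We have not determined the best degree of the polynomial.

\section{Appendix 1}

We collect some elementary facts. The letters $c$ and $C$ denote positive constants which may change from line to line and depend only on the fixed data of the problem.

Let $z$ be generated by $\sigma$. Put $Z_k=z_{k-M+1}^k$, $S_k=g_1+\dots+g_k$ and $H=H(\sigma,\omega)$, and let $E_s$ be the expectation given $Z_0=s$. The chain $(Z_k)$ is irreducible, so the equation $\chi(s)=E_s[g_1-H+\chi(Z_1)]$ has a solution. Then $S_k-kH+\chi(Z_k)$ is a martingale with bounded increments. For a stopping time $\tau$ of finite mean this gives Wald's identity
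\begin{equation}\label{wald}
E_sS_\tau=H\,E_s\tau+\chi(s)-E_s\chi(Z_\tau).
\end{equation}
The function $\chi$ can be taken uniformly bounded for $\sigma,\omega$ near a given $\mu\in\M$. The identity also holds when $\sigma=\omega$ is any ergodic finite-memory source, if we keep only the states of positive probability.

For $\omega$ near a given $\mu\in\M$, all transition probabilities lie in an interval $[c,\theta]$ with $\theta<1$. Hence $\omega(w)$ and $\omega(w|s)$ lie between $c^{|w|}$ and $\theta^{|w|}$, and their ratio lies between two positive constants. Two copies of the source started from different states can be run independently until their states agree, and together afterwards. The merging time has a geometric tail. Also, $D(\mu\|\nu)$ is an average of Kullback--Leibler divergences between transition laws, so $c\delta^2\le D\le C\delta^2$.

A Gumbel variable $W$ has $\Pr(W\ge t)=1-\exp(-e^{-t})$ and mean $\gamma$. Since $Ee^{\zeta W}=\Gamma(1-\zeta)$, its density is
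\begin{equation}\label{gumbel}
\psi(t)=\frac1{2\pi i}\int_{\Re\zeta=\zeta_0}\Gamma(1-\zeta)e^{-\zeta t}\,d\zeta\qquad(\zeta_0<1).
\end{equation}
By Stirling's formula, $|\Gamma(1-\zeta)|\le Ce^{-|\Im\zeta|}$ for $|\Re\zeta|\le1/2$.

Almost every real number $\vartheta$ satisfies (\ref{dioph}), so almost every source is regular. Baker's theorem \cite[Theorem 3.1]{Baker} implies the following: if $\alpha_1,\alpha_2$ are positive rationals with $\ln\alpha_1/\ln\alpha_2$ irrational, then $|q\ln\alpha_1-p\ln\alpha_2|\ge\max(|p|,|q|,2)^{-C}$ for all integer pairs $(p,q)\ne(0,0)$. This applies to $0.3$ and $0.7$.

For memoryless sources $\iota=rg_0$, which gives the first formula in (\ref{iid}). At $\nu=\mu$ the differential of $H(\mu,\nu)$ is zero, and that of $\sum_a\mu(a)\ln^2\nu(a)$ is $2\sum_a\ln\mu(a)\,d\nu(a)=-2\,dh(\nu)$. This gives the second formula. Consequently the gradient of $B$ at $\nu=\mu$ is nonzero when $\mu$ is memoryless and not uniform. This gradient is a real-analytic function of $\mu$ on the connected set $\M$, so it is nonzero almost everywhere.

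\section{Appendix 2: proofs}

Put $u=\ln n$. We write $O(u^{-\infty})$ for a quantity that is $O(u^{-N})$ for every $N$. In the claims below, $y$ is a training sequence of length $n$ from $\omega$, the sequence $z_1z_2\dots$ comes from $\sigma$, and $z=z_1^m$ with $m\le n$.

Parse $yz_1z_2\dots$, and let $n+t_0<n+t_1<\dots$ be the phrase boundaries that are at least $n+M$. The parsing of a prefix is the truncation of this parsing. So, apart from at most $M$ phrases, $|\varphi(z/y)|$ is the sum of $b(n+t_j)$ over $t_j<m$. Put
\[
\bar b=\sum_{t=0}^{m-1}b(n+t)=\frac m{\ln2}\bigl(u+2\ln u+O(1)\bigr).
\]
By (\ref{parse}), $t_j+r$ is a stopping time. Let $\F_j$ be generated by $y$ and $z_1^{t_j+r}$, and put $s_j=Z_{t_j+r}$ and $\tau_j=t_{j+1}-t_j$.

Let $\bar s$ denote the last $r$ letters of a state $s$. For a dictionary $\Dc$ define the matrix
\begin{equation}\label{VD}
V_\Dc(s,s')=\one\{s=s'\}+\sum_w\sigma(w|s)\,\one\{\bar sw\in\Dc\},
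\end{equation}
where $w$ runs over the nonempty words such that $sw$ ends in $s'$. Dictionaries are closed under taking prefixes. Hence, for $\Dc=\Dc_{n+t_j}$, the entry $V_\Dc(s_j,s')$ is the conditional mean number of visits to $s'$ at the times $t_j+r,\dots,t_{j+1}+r-1$. It follows that $E[\tau_j|\F_j]$ is the sum of row $s_j$ of $V_\Dc$. The conditional law of $s_{j+1}$ is row $s_j$ of $I+V_\Dc(P_0-I)$, where $P_0$ is the transition matrix of $(Z_k)$.

We compare this with a \emph{model phrase}. Let $W$ be an independent Gumbel variable, and put
\[
\tau=\min\{k\ge1:\ -\ln\omega(z_{1-r}^k)>u+W\}.
\]
Given the sequence $(z_j)$, the probability of $\tau>k$ is $1-\exp(-n\omega(z_{1-r}^k))$ for $k\ge1$. So the matrix $V$ of mean numbers of visits before $\tau$ is given by (\ref{VD}) with $1-e^{-n\omega(\bar sw)}$ in place of the indicator in the sum. The mean length $\lambda(s)=E_s\tau$ is the sum of row $s$ of $V$, and $Z_\tau$ has the transition matrix $K=I+V(P_0-I)$.

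\begin{claim}\label{count}
Let $u^{12}\le m\le n$ and fix $y$. Suppose that a number $\Lambda\ge1$ and a function $f=O(1)$ on the states satisfy
\[
E[\tau_j+f(s_{j+1})-f(s_j)\mid\F_j]\ge\Lambda\quad\text{whenever }t_j<m.
\]
Then $|\varphi(z/y)|\le\bar b\,(1/\Lambda+Cm^{-1/4})$ with probability $1-O(e^{-cu^2})$. If the reverse inequality is assumed, then $|\varphi(z/y)|\ge\bar b\,(1/\Lambda-Cm^{-1/4})$ with the same probability.
\end{claim}

{\it Proof of the claim.} Subtract from $\tau_j+f(s_{j+1})-f(s_j)$ its conditional mean, and sum as long as $t_j<m$. This gives a martingale with at most $m$ increments, each of size $O(u^2)$. By Azuma's maximal inequality it stays within $m^{3/4}$ of zero, except with probability $2\exp(-cm^{1/2}u^{-4})\le2e^{-cu^2}$.

Let $N_t$ be the number of $j$ with $t\le t_j<m$. The corresponding $\tau_j$ add up to $m-t+O(u^2)$, and the terms with $f$ telescope. So on the above event $\Lambda N_t\le m-t+3m^{3/4}$ for all $0\le t<m$. Insert this in
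\[
\sum_{t_j<m}b(n+t_j)=b(n)N_0+\sum_{t=1}^{m-1}\bigl(b(n+t)-b(n+t-1)\bigr)N_t.
\]
The coefficients are nonnegative and their sum is $O(\bar b/m)$. Replacing $N_t$ by $m-t$ turns the right side into $\bar b$. This proves the upper bound, and the lower bound is symmetric.

\begin{claim}\label{dict}
For $\mu\in\M$ and $0<\beta<1$ there is $\varepsilon\in(0,1/4]$ with the following property. If $\sigma,\omega\to\mu$ and $m\le n^{1-\beta}$, then with probability tending to $1$ the sequence $y$ is such that $V_\Dc=V+O(n^{-\varepsilon})$ for all dictionaries $\Dc=\Dc_{n+t}$, $0\le t<m$, and all $z$.
\end{claim}

{\it Proof of the claim.} Fix $s$ and $s'$. Each starting position contributes at most one word of each length to the dictionary. So the words $w$ of length $k$ contribute at most $2n\theta^k$ to either matrix, and we may discard those with $k>C_1u$ at a cost $O(1/n)$. For the remaining words the bound $\ell$ plays no role, and $\sigma(w|s)\le n^{o(1)}\omega(\bar sw)$ uniformly.

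Call $w$ \emph{heavy} if $\omega(\bar sw)\ge u^3/n$, and \emph{light} otherwise. Cut $y$ into blocks of length $|\bar sw|$. Each block equals $\bar sw$ with conditional probability at least $c\,\omega(\bar sw)$. So for a heavy $w$ the word $\bar sw$ is absent from $y$ with probability at most $e^{-cu^2}$. There are $O(nu)$ heavy words, so with probability tending to $1$ none is absent. Their contributions to $V_\Dc$ and $V$ then differ by $O(ue^{-u^3})$.

A light word has $|w|\ge cu$ and $\sigma(w|s)\le n^{-1+o(1)}$. At most $O(u(m+u))$ words of the lengths considered belong to $\Dc$ without occurring in $y$. The light ones among them contribute at most $n^{-\beta+o(1)}$. It remains to study
\[
F(y)=\sum_{w\text{ light}}\sigma(w|s)\,\one\{\bar sw\text{ occurs in }y\},
\]
where, as before, $sw$ ends in $s'$.

Changing one letter of $y$ affects $O(u^2)$ terms, and so changes $F$ by at most $n^{-1+o(1)}$. By the coupling in Appendix 1, the continuations of $y_1^{i-1}a$ and $y_1^{i-1}a'$ can be made to differ in $O(1)$ places on average. Thus the increments of the martingale $E[F|y_1^i]$ are at most $n^{-1+o(1)}$, and $\operatorname{Var}F\le n^{-1+o(1)}$. Hence $|F-EF|\le n^{-1/4}$ with probability tending to $1$.

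To find $EF$ we use the hitting-time argument of \cite{HSV}. Let $w$ be light, of length $k$ and least period $\rho\le k$, and put $v=\bar sw$ and $p=\omega(v)\le\theta^\rho$. In a two-sided sequence from $\omega$, let $q_j$ be the probability that $v$ starts at none of the positions $1,\dots,j$. By stationarity,
\[
q_j-q_{j+1}=p\,\Pr(v\text{ starts at none of }1,\dots,j\mid v\text{ starts at }0).
\]
Given an occurrence at $0$, an occurrence at $i\ge1$ is impossible for $i<\rho$ and has probability at most $\theta^\rho$ otherwise. Put $L=|v|+\lceil u^2\rceil$. Dropping the positions $i\le L$ changes the conditional probability by at most $L\theta^\rho$. Removing the conditioning then changes it by $O(e^{-cu^2})$, by the coupling. Restoring the dropped positions changes it by at most $Lp$. Therefore
\[
q_{j+1}=(1-p)q_j+O(pu^2\theta^\rho),\qquad\text{whence}\qquad q_j=(1-p)^j+O(u^2\theta^\rho).
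\]
So $v$ occurs in $y$ with probability $1-e^{-np}+O(u^2\theta^\rho)$. The words of length $k$ and period $\rho$ have total $\sigma(\cdot|s)$-probability at most $\theta^{k-\rho}$. Summing over $\rho\le k$ and $cu\le k\le C_1u$ gives a total error $O(u^4\theta^{cu})=O(n^{-c})$. This proves the claim.

\begin{claim}\label{renew}
Let $\mu$ be regular. Uniformly for $\sigma,\omega$ within $2u^{-1/4}$ of $\mu$ and for $|v-u|\le u/2$,
\[
\sum_{k\ge0}E_s\bigl[\psi(S_k-v)\,\one\{Z_k=s'\}\bigr]=\frac{\sigma(s')}{H}+O(u^{-\infty}).
\]
\end{claim}

{\it Proof of the claim.} Put $P_\zeta(s,s')=E_s[e^{-\zeta g_1}\one\{Z_1=s'\}]$, and use the operator norm associated with the maximum norm. On the line $\Re\zeta=1/u$ we have $\|P_\zeta\|\le\theta^{1/u}$. By (\ref{gumbel}), the sum is the $(s,s')$ entry of
\begin{equation}\label{contour}
\frac1{2\pi i}\int_{\Re\zeta=1/u}\Gamma(1-\zeta)\,e^{\zeta v}\,(I-P_\zeta)^{-1}\,d\zeta.
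\end{equation}
On this line the inverse has norm $O(u)$, so the part $|\Im\zeta|\ge\ln^2u$ contributes $O(u^{-\infty})$. We next bound the inverse in the rectangle $-u^{-1/2}\le\Re\zeta\le1/u$, $|\Im\zeta|\le\ln^2u$.

The eigenvalue $1$ of $P_0$ is simple, and for small $\zeta$ it moves to $1-H\zeta+O(\zeta^2)$. So there is $\xi_0>0$ such that, for $0<|\zeta|\le2\xi_0$ and $\sigma,\omega$ near $\mu$,
\begin{equation}\label{pole}
(I-P_\zeta)^{-1}(s,s')=\frac{\sigma(s')}{H\zeta}+O(1).
\end{equation}

Now let $\xi$ be real with $|\xi|\ge\xi_0$, and let $Q_\xi$ be the matrix $P_{i\xi}$ for $\sigma=\omega=\mu$. Take a complex function $f$ on the states with $\max|f|=1$, and put $\eta=\max|f-Q_\xi f|$. For the stationary chain,
\[
E\bigl|f(Z_0)-e^{-i\xi g_1}f(Z_1)\bigr|^2=2\,\Re\,E\bigl[\overline{f(Z_0)}\,(f-Q_\xi f)(Z_0)\bigr]\le2\eta.
\]
So the difference on the left is $O(\sqrt\eta)$ on every transition. If $\eta$ is below a small constant, it follows that $|f|\ge1/2$ everywhere. Apply the bound to the loops at the states $a\dots a$ and $a'\dots a'$. For some integers $p$ and $q$ we get
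\[
\xi\ln\mu(a|a\dots a)=2\pi p+O(\sqrt\eta),\qquad
\xi\ln\mu(a'|a'\dots a')=2\pi q+O(\sqrt\eta).
\]
Here $0<|q|\le C|\xi|$, because $|\xi|\ge\xi_0$ and $\eta$ is small. Thus $|q\vartheta-p|=O(\sqrt\eta)$, and (\ref{dioph}) gives $\eta\ge c|\xi|^{-2d_0}$. This last bound is trivial when $\eta$ is not small. Hence $\|(I-Q_\xi)^{-1}\|\le C|\xi|^{2d_0}$.

In the rectangle $\|P_\zeta-Q_{\Im\zeta}\|=O(u^{-1/4}\ln^2u)$. So where $|\Im\zeta|\ge\xi_0$, the inverse of $I-P_\zeta$ exists and has norm $O(\ln^{4d_0}u)$. By (\ref{pole}), the only pole in the rectangle is $\zeta=0$, and the inverse is $O(u)$ on the boundary. Move the contour in (\ref{contour}) to the other three sides. On the left side $|e^{\zeta v}|\le e^{-\sqrt u/2}$, and on the horizontal sides $|\Gamma(1-\zeta)|\le Ce^{-\ln^2u}$. These sides contribute $O(u^{-\infty})$, and the residue is $\sigma(s')/H$. This proves the claim.

\begin{claim}\label{model}
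(a) Uniformly for $\sigma,\omega$ near $\mu\in\M$, we have $\lambda(s)=u/H+O(1)$.

(b) Let $\mu$ be regular. For $\sigma,\omega$ within $u^{-1/4}$ of $\mu$ there are a number $\Lambda(\sigma,\omega)$ and a function $f=O(1)$ with $\lambda+Kf-f=\Lambda$. The function
\begin{equation}\label{rem}
\frac1{\Lambda(\sigma,\omega)}-\frac{H(\sigma,\omega)}{u+\kappa(\sigma,\omega)}
\end{equation}
and its derivatives of orders one and two in $(\sigma,\omega)$ are uniformly $O(u^{-\infty})$.
\end{claim}

{\it Proof of the claim.} For $k\ge M$ we have $-\ln\omega(z_{1-r}^k)=S_k+\iota$. The event $\tau\le M$ forces $W\le C-u$, which has probability at most $e^{-cn}$; its contribution to all expectations below is $O(u^{-\infty})$. Outside this event,
\begin{equation}\label{over}
S_\tau=u+W-\iota+U,\qquad0<U\le g_\tau,
\end{equation}
where $U$ is the overshoot. Since $\iota$ and $U$ are bounded, (\ref{wald}) gives (a).

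For (b), let $\sigma,\omega$ first range within $2u^{-1/4}$ of $\mu$. Consider the event that $\tau>M$, $Z_{\tau-1}=s'$ and $z_\tau=a$. On it, the undershoot $g_\tau-U$ has at a point $t\in[0,-\ln\omega(a|s'))$ the density
\[
\sigma(a|s')\sum_{k\ge M}E_s\bigl[\psi(S_k+\iota+t-u)\,\one\{Z_k=s'\}\bigr]=\frac{\sigma(s'a)}H+O(u^{-\infty}).
\]
Here we have conditioned on $z_1^M$ and applied Claim \ref{renew} with $v=u-t-\iota-S_M$. Integrating over $t$ and summing, we obtain
\[
E_sU=\frac{Eg_0^2}{2H}+O(u^{-\infty}),\qquad
K(s,\cdot)=\pi_0+O(u^{-\infty}),\quad\text{where }\pi_0(s'')=\frac{E[g_0\one\{Z_0=s''\}]}H.
\]

The rows of $K$ are thus almost equal. So $K$ has a unique stationary law $\pi$, and $\pi=\pi K=\pi_0+O(u^{-\infty})$. Put $\Lambda=\sum_s\pi(s)\lambda(s)$ and $f=\sum_{i\ge0}K^i(\lambda-\Lambda)$. The series converges geometrically, $f=O(1)$ by (a), and $\lambda+Kf-f=\Lambda$. Average (\ref{wald}) over $\pi$; the terms with $\chi$ cancel. By the Markov property, $\sum_s\pi_0(s)E_s\iota=E[g_0\iota]/H$. Hence (\ref{over}) gives
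\[
H\Lambda=u+\gamma-\frac{E[g_0\iota]}H+\frac{Eg_0^2}{2H}+O(u^{-\infty})=u+\kappa+O(u^{-\infty}).
\]
This proves the bound on (\ref{rem}) itself.

It remains to treat the derivatives. Those of $\ln\sigma(w|s)$ and $\ln\omega(\bar sw)$ up to order three are $O(|w|)$. The function $t\mapsto1-\exp(-e^t)$ and its first three derivatives are $O(\min(1,e^t))$. So the derivatives of $V$ up to order three are at most $C\sum_kk^3\min(1,n\theta^k)=O(u^4)$. The stationary law is a smooth function of $K$ near the compact set of stochastic matrices with equal rows. It follows that the third derivatives of (\ref{rem}) are $O(u^{C_2})$ for some constant $C_2$.

Take any point in the smaller region, and apply Taylor's formula on the ball of radius $u^{-N}$ around it. The quadratic Taylor polynomial of (\ref{rem}) is $O(u^{C_2-3N})$ on this ball. So its coefficients of orders one and two are $O(u^{C_2-N})$. Since $N$ is arbitrary, the claim follows.

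\medskip
{\it Proof of Theorem \ref{main}.} Put $d=5/\varepsilon$, with $\varepsilon$ from Claim \ref{dict}. Then (\ref{regime}) gives $m\ge u^{12}$, and both $n^{-\varepsilon}$ and $m^{-1/4}$ are at most $(\delta/u)^5$. Passing to subsequences, we may assume that we are always in the \emph{near case} $\delta\le u^{-1/4}$ or always in the \emph{far case} $\delta>u^{-1/4}$.

With probability tending to $1$, the conclusion of Claim \ref{dict} holds for both training sequences and both $\sigma\in\{\mu,\nu\}$. Fix such training sequences. In the near case apply Claim \ref{count} with the $f$ of Claim \ref{model}(b) and the bounds $\Lambda\pm Cn^{-\varepsilon}$. In the far case apply it with $f=0$ and the bounds $u/H\pm C$. We find that, with probability $1-O(e^{-cu^2})$, the code length of a text from $\sigma$ after the training sequence from $\omega$, divided by $\bar b$, is
\begin{equation}\label{rate}
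\frac1{\Lambda(\sigma,\omega)}+O\bigl((\delta/u)^5\bigr)\ \text{ in the near case},\qquad
\frac{H(\sigma,\omega)}u+O(u^{-2})\ \text{ in the far case}.
\end{equation}

In the near case, the bound on the first derivatives of (\ref{rem}) gives
\[
\frac{\Delta(z)}{\bar b}=\frac{H(\mu,\nu)}{u+\kappa(\mu,\nu)}-\frac{h(\mu)}{u+\kappa(\mu,\mu)}+O(\delta u^{-5})
=\frac{Du-B+O(\delta u^{-3})}{(u+\kappa(\mu,\nu))(u+\kappa(\mu,\mu))}.
\]
We check that the error in the numerator is negligible. If $Du\le|B|/2$, then $|Du-B|\ge|B|/2\ge c\delta$. Otherwise $D\ge c\delta/u$, and $|Du-B|=D\,|\ln(n/n^*)|\ge c\delta/u$. In both cases $\Delta(z)/\bar b=(1+o(1))(Du-B)/u^2$.

In the far case, $\Delta(z)/\bar b=(Du+O(1))/u^2$. Here $Du\ge c\sqrt u$ and $B=O(1)$, so the same formula holds. Since $\bar b\sim mu/\ln2$ and $B=D\ln n^*$, this is (\ref{law}).

For the Ziv--Merhav score, take $b\equiv\log_2n$ and freeze the dictionary. We may restrict it to words of length at most $\ell(n)$, because $z$ shares a subword of that length with a training sequence with probability at most $mn\theta^{u^2}$. The bound $m\le n^{1-\beta}$ was used only for dictionary words that do not occur in the training sequence, and now there are none. The proof is otherwise unchanged.

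\medskip
{\it Proof of Theorem \ref{hom}.} (i) Under $H_0$, given $x$ and $y$, the $2J$ scores are independent and identically distributed. For each set of $J$ indices consider the event that its scores strictly exceed all the others. These $\binom{2J}J$ events are disjoint and equally likely, and (\ref{test}) is one of them.

(ii) Since $ne^{-cu^2}\to0$, formula (\ref{rate}) holds for all the test sequences at once with probability tending to $1$. Denote its main term by $R(\sigma,\omega)$. In both cases its error term is $o(\delta^2/u)$. So every text from $\sigma$ has
\begin{equation}\label{conc}
\Delta/\bar b=\Delta_\sigma+o(\delta^2/u),\qquad\text{where }\Delta_\sigma=R(\sigma,\nu)-R(\sigma,\mu).
\end{equation}
The function $R-H/u$ has second derivatives $O(u^{-2})$. In the near case this follows from Claim \ref{model}(b), and in the far case the function is zero. Now $\Delta_\mu-\Delta_\nu$ is a mixed second difference of $R$, with both steps of length $\delta$. Therefore
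\begin{equation}\label{gap}
\Delta_\mu-\Delta_\nu=\frac{D(\mu\|\nu)+D(\nu\|\mu)}u+O(\delta^2u^{-2})\ge\frac{c\delta^2}u.
\end{equation}
Together with (\ref{conc}) this gives (\ref{test}).

(iii) Formula (\ref{law}) was deduced from (\ref{rate}), so it holds for all the $x^i$ at once. Hence their scores are negative, and by (ii) the scores of the $y^i$ are smaller still.

\medskip
{\it Proof of Theorem \ref{clas}.} Part (ii) follows from (\ref{conc}) and (\ref{gap}), applied to $x^1$, $y^1$ and $z$.

For (i), let $\mu$ be the source of $z$ and $h=h(\mu)>0$. It suffices to compare its training sequence $x$ with a training sequence $y$ from one other source $\nu$. Let their lengths be $n_x=e^{u_x}$ and $n_y=e^{u_y}$, and let $M$ bound the memory of both sources. We consider only states with $\mu(s)>0$ and words with $\mu(w|s)>0$.

The chain of states is irreducible and is not a deterministic cycle. So every path meets a state with two possible successors within $|A|^M$ steps. Hence, for some $\theta<1$,
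\begin{equation}\label{decay}
c^{|w|}\le\mu(w|s)\le C\theta^{|w|},\qquad\text{and also}\qquad\mu(w|s)\le C\mu(w).
\end{equation}
Applying (\ref{wald}) to the first $k$ with $S_k>v$, where $v\ge0$, gives
\begin{equation}\label{mass}
\sum_{w:\ \mu(w|s)\ge e^{-v}}\mu(w|s)=\frac vh+O(1),
\end{equation}
the empty word being included. In particular, the words with $e^{-j}\le\mu(w|s)<e^{1-j}$ have total mass $O(1)$, so there are $O(e^j)$ of them. Thus the sum in (\ref{mass}) has $O(e^v)$ terms.

{\it The true source.} Let $\mu(w|s)\ge1/n_x$, so that $|w|=O(u_x)$, and put $p=\mu(sw)$. The number of occurrences of $sw$ in $x$ has mean at least $n_xp/2$. Its variance is at most $Cn_xp$. Indeed, the covariance at a shift $i<|sw|$ is at most $Cp\theta^i$ by (\ref{decay}). The partial sums of the covariances at larger shifts are $O(p)$, because the partial sums of $P_0^i(s,s')-\mu(s')$ are bounded for any irreducible finite chain. By Chebyshev's inequality, $sw$ is absent from $x$ with probability at most $C/(n_xp)$. It follows that
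\[
X=\sum_s\ \sum_{w:\ \mu(w|s)\ge1/n_x}\mu(w|s)\,\one\{sw\text{ does not occur in }x\}
\]
has $EX\le C$, being a sum of $O(n_x)$ terms of mean $O(1/n_x)$. By (\ref{VD}) and (\ref{mass}), the phrases of $z$ after $x$ satisfy
\begin{equation}\label{own}
E[\tau_j|\F_j]\ge u_x/h-C-X.
\end{equation}

{\it The other source.} Put $a_k=\sum_{|w|=k}\sqrt{\mu(w)\nu(w)}$. Finite memory gives $a_{k+l}\le Ca_ka_l$ for $k\ge M$. Distinct ergodic sources are mutually singular, so $a_k\to0$. Therefore $a_k$ decays geometrically. By (\ref{decay}) there is $\eta>0$ such that $\sum_w\mu(w|s)^{1/2-\eta}\nu(w)^{1/2}<\infty$ for all $s$. Put
\[
v=\max\Bigl(\ln m,\ \frac{u_y}{1+2\eta}\Bigr),\qquad
Y=\sum_s\ \sum_{w:\ \mu(w|s)<e^{-v}}\mu(w|s)\,\one\{w\text{ occurs in }y\}.
\]
A word $w$ occurs in $y$ with probability at most $\min(1,n_y\nu(w))\le(n_y\nu(w))^{1/2}$. Hence
\[
EY\le n_y^{1/2}e^{-(1/2+\eta)v}\sum_s\sum_w\mu(w|s)^{1/2-\eta}\nu(w)^{1/2}\le C.
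\]
The dictionary words that do not occur in $y$ come from at most $2m$ starting positions. Each position supplies prefixes of a single sequence. By (\ref{decay}), those of them with $\mu(w|s)<e^{-v}$ contribute at most $Ce^{-v}\le C/m$ to the row sum of (\ref{VD}). Together with (\ref{mass}), this shows that the phrases of $z$ after $y$ satisfy
\begin{equation}\label{foreign}
E[\tau_j|\F_j]\le v/h+C+Y.
\end{equation}

{\it Comparison.} Fix $\alpha>0$. Apply Markov's inequality to $X$ and $Y$, and Claim \ref{count} with $f=0$ to (\ref{own}) and (\ref{foreign}). Since $u_x,u_y\le m^{1/12}$, there is $L=L(\alpha)$ such that, with probability at least $1-\alpha-o(1)$,
\[
\frac{\ln2}{hm}|\varphi(z/x)|\le\frac{u_x+2\ln u_x+C}{u_x-L}\,(1+Cm^{-1/6}),\qquad
\frac{\ln2}{hm}|\varphi(z/y)|\ge\frac{u_y+2\ln u_y-C}{v+L}\,(1-Cm^{-1/6}).
\]
As $u_x\ge\ln m$, the first bound is at most $1+(2\ln\ln m+L')/\ln m$ for some $L'=L'(\alpha)$ and all large $m$. If $v=u_y/(1+2\eta)$, the second bound is at least $1+\eta$ for large $m$. If $v=\ln m$, then $u_y=\ln m+\ln(n_y/m)$ with $\ln(n_y/m)\to\infty$. In that case the second bound eventually exceeds $1+(2\ln\ln m+L'')/\ln m$ for every constant $L''$. In both cases $|\varphi(z/x)|<|\varphi(z/y)|$. Since $\alpha$ is arbitrary, the proof is complete.

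\end{document}
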